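# WAVELET ESTIMATION FOR NONPARAMETRIC REGRESSION: THE SMALLEST GAUSSIAN NOISE OBTAINABLE FROM EXPONENTIAL NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of wavelet shrinkage rests on the empirical coefficients being signal plus i.i.d. Gaussian noise. This fails when the regression errors are exponential. Can a randomized transformation of the data restore it, with vanishing error in total variation, and how small can the new Gaussian noise be? We answer this for a known error law and a known Hölder ball of smoothness $s$. For shifted exponential errors of variance one and $s\ge 1/2$, the critical Gaussian variance has exact order $n^{-(2s-1)/(2s+1)}$. For $s<1/2$ it is $(2-4s+o(1))\log n$. Thus, when $s>1/2$, Gaussian wavelet procedures can be run in any basis at a noise level tending to zero. No such conversion can attain the minimax rate of the exponential model. For $s>1/2$ we also find the critical noise level of every log-concave law up to a factor $\sqrt{\log n}$, and its exact order when the Hellinger exponent of the law is below two. For gamma errors of shape less than one a different formula holds, which we establish up to logarithmic factors.

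## 1. INTRODUCTION

We study the regression model

$$y_i=f(x_i)+\epsilon_i,\qquad x_i=i/n,\qquad i=1,\dots,n\quad(n=2^J),\tag{1}$$

where the errors are i.i.d. with a known law. When this law is $N(0,\sigma^2)$, the VisuShrink procedure of Donoho and Johnstone (1994) has three features.

(1). In every orthonormal basis, the noise in the coefficients is i.i.d. Gaussian.

(2). The single threshold $\sigma\sqrt{2\log n}$ gives a noise-free reconstruction.

(3). The risk exceeds the ideal risk by at most a factor of order $\log n$.

Wu (1999) asked what remains of this theory beyond Gaussian noise, and took shifted exponential errors as the test case. The first feature is lost. His thresholds are of order $\log n$ and depend on the level and on the wavelet, and his oracle factor is of order $\log^2n$. Averkamp and Houdré (2003, 2005) studied thresholding for broad classes of errors.

These papers keep the data and change the procedure. One may instead keep the procedure and change the data, by turning $y$ into a vector whose law is nearly $N(f,\sigma^2I)$. All Gaussian methods then become available together. The question is how small $\sigma$ can be.

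For regular errors, Grama and Nussbaum (2002) proved that (1) is asymptotically equivalent to Gaussian regression, with the inverse Fisher information as variance, over Hölder balls with $s>1/2$. Brown, Cai and Zhou (2008) and Cai and Zhou (2009) use medians of bins to reach a Gaussian problem with a fixed noise level. The exponential law has infinite Fisher information, and Meister and Reiß (2013) showed that error densities with jumps lead to Poisson boundary models. The closest result to ours is that of Lou, Bresler and Pananjady (2024), who convert single Erlang, Laplace or uniform observations into Gaussian ones. Applied to each coordinate of (1), their method gives $\sigma^2$ of order $\log n$. We know of no earlier conversion of (1) with $\sigma\to0$, and of no matching lower bound.

In this paper we determine the critical noise level for exponential errors over every Hölder ball. It tends to zero polynomially when $s>1/2$, with an exponent different from the one suggested by the minimax rate. Wavelets are used in the conversion itself: treating the resolution levels separately is what removes all logarithmic losses for $s\ge1/2$.

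Section 2 gives the definitions. Section 3 contains the results for exponential errors. Section 4 discusses the resulting risk and treats log-concave and gamma errors. Section 5 concludes, and the proofs are in the appendix.

## 2. WAVELETS AND CONVERSION OF NOISE

### 2.1 Wavelets

We identify a curve with its vector of values at the design points, and write $\|\cdot\|$ for the Euclidean norm. Fix $s>0$ and put $k=\lfloor s\rfloor+1$. For a power of two $b$, divide the design into consecutive *blocks* of $b$ points. Let $V_b$ be the space of vectors that are polynomials of degree less than $k$ on each block, and let $\Pi_b$ be the orthogonal projection on $V_b$.

Given a finest block size $m$ and an integer $\ell\ge0$, write

$$V_m=V_{2^\ell m}\oplus\bigoplus_{l=1}^{\ell}\big(V_{2^{l-1}m}\ominus V_{2^lm}\big).$$

Choose an orthonormal basis of each summand, block by block. The vectors of the first summand are the *scaling vectors*, and are assigned level $\ell$. Those of the $l$th difference are the *detail vectors* of level $l$. This is the discrete version of the wavelet basis of Alpert (1993), and for $k=1$ it is the Haar basis.

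A basis vector $\psi$ of level $l$ is supported on one block of size $b=2^lm$ and satisfies $\max_i|\psi_i|\le C/\sqrt b$. Each such block carries at most $2k$ vectors of that level.

### 2.2 Function classes

The Hölder ball $\mathcal H^s(M)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$, the last one being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$.

For a block $I$, let $\omega_I$ be the sup-norm distance on $I$ from $f$ to the polynomials of degree less than $k$. Over the blocks of size $b$,

$$b\sum_I\omega_I^2\le Cn(b/n)^{2s},\qquad \max_I\omega_I\le C(b/n)^{s-1/\mathsf p}.\tag{2}$$

On $\mathcal H^s(M)$ this holds with $\mathsf p=\infty$. It also holds on a Besov ball $B^s_{\mathsf p,\mathsf q}(M)$ with $\mathsf p\ge2$ and $s>1/\mathsf p$, by the standard estimate $(\sum_I\omega_I^{\mathsf p})^{1/\mathsf p}\le C(b/n)^{s-1/\mathsf p}$ (see DeVore and Popov, 1988). The first expression in (2) bounds $\|f-\Pi_bf\|^2$.

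### 2.3 Conversion rule

A *conversion* is a Markov kernel $\mathcal K$ from $\mathbb R^n$ to $\mathbb R^n$. It may depend on the error law and on the class $\mathcal F$, but not on $f$. With $P_f$ the law of the data, define

$$D_n(\sigma)=\inf_{\mathcal K}\ \sup_{f\in\mathcal F}\ \mathrm{TV}\big(\mathcal KP_f,\ N(f,\sigma^2I)\big)\in[0,1].$$

We call the supremum the *error* of $\mathcal K$. The quantity $D_n(\sigma)$ is the deficiency of Le Cam (1986). It is nonincreasing in $\sigma$, since Gaussian noise can always be added.

## 3. NONPARAMETRIC REGRESSION WITH EXPONENTIAL ERRORS

In this section $\mathcal F=\mathcal H^s(M)$ and the errors are shifted exponential with variance one. A known shift plays no role, so we take the density to be $e^{-x}1_{x>0}$.

**Theorem 1.** *Let $s\ge1/2$ and*

$$\rho_n^2=n^{-(2s-1)/(2s+1)}.$$

*Then $D_n(\sigma_n)\to0$ if $\sigma_n/\rho_n\to\infty$, and $D_n(\sigma_n)\to1$ if $\sigma_n/\rho_n\to0$.*

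The exponent comes from two constraints. A block of $m$ observations locates the curve to within $1/m$, which corresponds to Gaussian noise of level $m^{-1/2}$ per observation. The details inside the blocks have total norm of order $\sqrt n(m/n)^s$, and they can be ignored only if this is small compared with $\sigma$. The two quantities meet at $\rho_n$.

For rougher curves the noise must grow, and there is a sharp constant.

**Theorem 2.** *Let $0<s<1/2$ and $\sigma_n^2=2\gamma\log n$ with $\gamma>0$. Then $D_n(\sigma_n)\to0$ if $\gamma>1-2s$, and $D_n(\sigma_n)\to1$ if $\gamma<1-2s$.*

The value $\gamma=1$ works for all curves, by the signed-kernel idea of Lou, Bresler and Pananjady (2024). Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The convolution of $\phi_\sigma+\phi_\sigma'$ with the exponential density is $\phi_\sigma$. When $\sigma^2=2\log n$, the negative part of $\phi_\sigma+\phi_\sigma'$ has mass $o(1/n)$, so it suffices to add independent noise drawn from the normalized positive part.

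Letting $s\to0$ in Theorem 2 shows that no conversion improves this constant over all curves. The corresponding universal threshold is $\sigma\sqrt{2\log n}=2\log n$, the value that Wu (1999) recommends for finite samples.

**Corollary 1.** *Let $\tilde y$ be the output of a conversion to level $\sigma_n$ whose error tends to zero. Let $\mathcal W$ be any orthogonal matrix, let $\theta=\mathcal Wf$, and let $\hat\theta$ be obtained by soft thresholding $\mathcal W\tilde y$ at $\sigma_n\sqrt{2\log n}$. With probability tending to one, uniformly in $f\in\mathcal F$ and $\mathcal W$,*

$$|\hat\theta_i|\le|\theta_i|\ \text{ for all }i,\qquad \|\hat\theta-\theta\|^2\le\sum_{i=1}^n\min(\theta_i^2,\ 8\sigma_n^2\log n).\tag{3}$$

So the three features in the introduction are recovered, in probability, with a threshold that does not depend on the level or the basis. For $s>1/2$ the ideal risk in (3) is computed at a noise level that may tend to zero.

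## 4. DISCUSSION

### 4.1 Ideal risk and minimax risk

Let the errors be exponential and $s>1/2$, and take $\sigma_n=\rho_n\log n$. In the full basis of Section 2.1, the right side of (3) is at most $C(n/b)\sigma_n^2\log n+Cn(b/n)^{2s}$ for every $b$. Optimizing $b$ gives an average squared error of at most $n^{-8s^2/(2s+1)^2+o(1)}$. This exponent cannot be improved by any conversion.

**Corollary 2.** *Let the errors be exponential and $\mathcal F=\mathcal H^s(M)$ with $s\ge1/2$. Let $\hat f$ be computed from the output of conversions, to any levels $\sigma_n$, whose errors tend to zero. Then for some $c>0$,*

$$\liminf_n\ \sup_{f\in\mathcal F}\ P\big(n^{-1}\|\hat f-f\|^2\ge c\,n^{-8s^2/(2s+1)^2}\big)>0.$$

The minimax rate of the exponential model is $n^{-2s/(s+1)}$ (see Jirak, Meister and Reiß, 2014), and

$$\frac{8s^2}{(2s+1)^2}=\frac{2s}{s+1}\Big(1-\frac1{(2s+1)^2}\Big).$$

Passing through Gaussian regression therefore costs exactly the fraction $(2s+1)^{-2}$ of the minimax exponent. For Lipschitz curves, the usual wavelet exponent is $2/3$, the best exponent after conversion is $8/9$, and the minimax exponent is $1$.

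### 4.2 General log-concave errors

For a log-concave error density $p$, put

$$\beta(h)=-\log\int\sqrt{p(x)p(x-h)}\,dx.$$

For real $m\ge1$, let $r(m)>0$ solve $\beta(r(m))=1/m$. This is a version of the Hellinger modulus of the location family; see Compton and Valiant (2025) for its role in location estimation. For $s>1/2$ and large $n$, there is a unique $m_n\in[1,n]$ with $r(m_n)=(m_n/n)^{s-1/2}$. Define

$$\rho_n=\sqrt{m_n}\,r(m_n)=\sqrt n\,(m_n/n)^s.\tag{4}$$

**Theorem 3.** *Let $p$ be any log-concave density and $s>1/2$. Let $\mathcal F$ be $\mathcal H^s(M)$, or $B^s_{\mathsf p,\mathsf q}(M)$ with $2<\mathsf p\le\infty$. Let $\rho_n$ be given by (4).*

*(a) If $\sigma_n/\rho_n\to0$, then $D_n(\sigma_n)\to1$.*

*(b) There is a constant $C$ such that $D_n(C\rho_n\sqrt{\log n})\to0$.*

*(c) Suppose that $\beta(h)\asymp h^\alpha$ as $h\downarrow0$, with $1\le\alpha<2$. Then*

$$\rho_n^2\asymp n^{-\frac{(2s-1)(2-\alpha)}{2+\alpha(2s-1)}},\tag{5}$$

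*and $D_n(\sigma_n)\to0$ whenever $\sigma_n/\rho_n\to\infty$.*

We call $\alpha$ the Hellinger exponent. Part (c) covers uniform errors, for which $\alpha=1$, and gamma errors of shape $\alpha\in[1,2)$.

### 4.3 Unbounded error densities

Formula (5) does not continue below $\alpha=1$. Within the gamma family, the exponential law is a transition point.

**Theorem 4.** *Let the errors be gamma with shape $\alpha\in(0,1)$ and unit scale, and let $\mathcal F=\mathcal H^s(M)$ with $s>0$. Put*

$$\kappa_0=\frac{s(1-\alpha)}{\alpha s+1},\qquad\kappa=\max\Big\{\kappa_0,\ \frac{2s\kappa_0+s-1/2}{2s+1}\Big\}.$$

*Then $D_n(n^{-\kappa}\log^{s+1}n)\to0$ and $D_n(n^{-\kappa}/\log^{s+1}n)\to1$.*

Here the Gaussian noise can be made to vanish for every $s>0$. For $s>1/2$ it is polynomially smaller than (5) would predict. A pilot estimate identifies the rare observations that lie very close to the curve, and these are more informative than a typical block.

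## 5. CONCLUSION

For a known Hölder ball with $s>1/2$, regression with exponential errors can be converted into Gaussian regression with polynomially small noise. We found the exact order of that noise and the exact loss in the estimation exponent. Gaussian wavelet theory then applies without any adjustment of thresholds.

The conversions are randomized and require the error law. Since they are accurate in total variation, they transfer probability statements and bounded losses. We have not determined the logarithmic factors in Theorem 3(b) and Theorem 4, and we have not treated Besov balls with $\mathsf p\le2$.

## 6. APPENDIX

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}\le H$, and that $H^2$ is convex and is subadditive over products. Block sizes are rounded to powers of two, and $n$ is large.

Constants $c,C$ may depend on the error law, on $\mathcal F$, and on a fixed integer $K$. A quantity is *polynomially small* if it is $O(n^{-c})$ with an exponent $c>0$ that does not depend on $K$. We choose $K$ last, so that the $K$th powers of these quantities are $O(n^{-3})$.

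Each conversion first computes a pilot $g$, and we write $d=f-g$. It then forms bounded, almost unbiased estimates of the wavelet coefficients of $d$, and turns them into Gaussian variables.

Say that the errors have *monotone tests of strength $\beta$ at shift $h$* if, for every $\nu$, there is a coordinatewise increasing set $E\subset\mathbb R^\nu$ with

$$P(\epsilon\in E)+P(\epsilon+h\mathbf 1\notin E)\le e^{-\nu\beta}.$$

For gamma errors of shape $\alpha$ and $h\le1$, the set $\{\min_ix_i\ge h\}$ gives strength $ch^\alpha$. For log-concave errors, $p(x-h)/p(x)$ is nondecreasing, and the likelihood ratio test gives strength $\beta(h)$.

**Lemma 1.** *Let $n^{-C}\le h\le1$, and let $I$ be a block of size $b\ge\log n$ with $\omega_I\le h$. Suppose there are monotone tests of strength $C_1(\log n)/b$ at shift $h$, with $C_1$ large enough. Then the observations of odd index in $I$ yield a polynomial $g$ of degree less than $k$ such that $\max_I|f-g|\le12h$ with probability at least $1-n^{-2}$.*

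*Proof.* Since $\mathcal F$ is uniformly bounded, there is a fixed list of at most $n^C$ polynomials containing some $g_0$ with $\max_I|f-g_0|\le2h$. By Markov's inequality for polynomials, we can cut $I$ into a fixed number of equal parts with the following property. Every polynomial of degree less than $k$ has, on some part, constant sign and at least half its maximal modulus.

Accept a listed $g$ if, on the odd indices of every part, $y-g-2h\notin E$ and $y-g+3h\in E$. By monotonicity, $g_0$ is accepted except with probability $Cn^{-cC_1}$. If $\max_I|g-g_0|\ge10h$, then on some part either $f-g-2h\ge h$ or $f-g+3h\le0$. Such a $g$ is accepted with probability at most $n^{-cC_1}$. Take a union bound and choose any accepted polynomial. ∎

The next lemma converts bounded statistics into Gaussian ones. Conversions of coins into Gaussian variables are familiar from average-case reductions (Brennan, Bresler and Huleihel, 2018). What matters here is that the truncation error is proportional to the coefficient being converted.

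**Lemma 2.** *Let $g\in V_{2^\ell m}$ and positive numbers $B_l$ be given. For $\psi$ of level $l$, put $t_\psi=\langle\psi,d\rangle/B_l$ and assume $|t_\psi|\le1$. Suppose we observe variables $X_{\psi,1},\dots,X_{\psi,K}\in[-1,1]$, independent over both indices, with $|EX_{\psi,j}-t_\psi|\le e_\psi$. If $\sigma\ge C\max_lB_l$, a kernel not depending on $f$ produces from them a vector whose squared Hellinger distance from $N(f,\sigma^2I)$ is at most*

$$C\Big\{\frac{\|f-\Pi_mf\|^2}{\sigma^2}+\sum_\psi\frac{\langle\psi,d\rangle^2}{\sigma^2}e^{-c\sigma^2/B_l^2}+\sum_\psi\big(t_\psi^{2K+2}+e_\psi^2\big)\Big\}.\tag{6}$$

*Proof.* Fix $\psi$ and omit it from the notation. Put $\tau=\sigma/B_l$ and $T=\tau/C_2\ge1$, with $C_2$ large. Let $\phi$ be the standard normal density and $h_j$ its monic Hermite polynomials. Let $\tilde h_j$ be $h_j1_{[-T,T]}$ minus its mean under $\phi$. For $j\le K$ we have $|\tilde h_j|\le CT^j$ and $\|h_j-\tilde h_j\|_{L^2(\phi)}\le Ce^{-T^2/8}$.

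Draw $Z$ from the density

$$\phi(z)\Big\{1+\sum_{j=1}^K\frac{X_1\cdots X_j}{\tau^jj!}\tilde h_j(z)\Big\}.$$

It integrates to one, and for large $C_2$ it is at least $\phi/2$. The $N(t/\tau,1)$ density is $\phi\sum_{j\ge0}t^jh_j/(\tau^jj!)$, and $|E(X_1\cdots X_j)-t^j|\le je$.

Divide the marginal density of $Z$ and the target density by $\phi$. Since the first ratio is at least $1/2$, the Hellinger distance is at most $\sqrt2$ times the $L^2(\phi)$ distance of the ratios. It is therefore at most

$$C\big(|t|e^{-T^2/8}+|t|^{K+1}+e\big).$$

The first term is at most $C|t/\tau|e^{-T^2/16}$, and $t/\tau=\langle\psi,d\rangle/\sigma$.

Output $g+\sigma\sum_\psi Z_\psi\psi+\sigma(I-\Pi_m)G$, with $G$ an independent standard Gaussian vector. Since $d-\Pi_md=f-\Pi_mf$, subadditivity gives (6). ∎

We use two consequences of (6).

**(A)** Suppose $\rho\asymp\sqrt n(m/n)^s$, $B_l\le C\rho2^{-\zeta l}$ and $2^{\zeta\ell}\asymp\log n$, for some $\zeta>0$. Then the first two terms of (6) tend to zero whenever $\sigma/\rho\to\infty$. Indeed, by (2), the first term and the detail vectors contribute at most

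$$C\frac{\rho^2}{\sigma^2}\Big(1+\sum_{l\ge1}2^{2ls}\exp(-c2^{2\zeta l})\Big)\le C\frac{\rho^2}{\sigma^2},$$

while the scaling vectors contribute at most $n\exp(-c\log^2n)$.

**(B)** If $\ell=0$ and $\sigma\ge CB_0\sqrt{\log n}$ with $C$ large, the second term of (6) is $O(n^{-2})$.

**Lemma 3.** *Suppose $|d_i|\le\delta$, and we observe independent Poisson counts with means $\lambda(\delta-d_i)$. If $\lambda\delta2^\ell m$ is polynomially small, the variables required by Lemma 2 can be constructed with $B_l=C(l+1)^2/(\lambda\sqrt{2^lm})$, and the last term of (6) is $O(n^{-2})$.*

*Proof.* Put $q_l=C(l+1)^2$ and $b=2^lm$. Assign each point counted at site $i$ to the pair $(\psi,j)$ with probability $|\psi_i|\sqrt b/q_l$, where $l$ is the level of $\psi$. For large $C$ these probabilities sum to at most one. The resulting counts are independent Poisson variables.

Let $Y$ be the sum of $\operatorname{sgn}\psi_i$ over the points assigned to $(\psi,j)$. Then $\delta\sum_i\psi_i-q_lY/(\lambda\sqrt b)$ is unbiased for $\langle\psi,d\rangle$. Truncate $Y$ to $[-K,K]$ and divide this estimate by $B_l=(K+1)q_l/(\lambda\sqrt b)$. The result lies in $[-1,1]$.

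The number of assigned points is Poisson with mean at most $2\lambda\delta b$. Hence $e_\psi\le C(\lambda\delta b)^{K+1}$. Also $|t_\psi|\le\lambda\delta b$. ∎

Counting points below an upper envelope to obtain unbiased estimates is an idea of Reiß and Selk (2017).

Our lower bounds compare the ability of two experiments to guess many weak signs, as in Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). Fix a smooth function $\chi$ supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. Let $b_0$ be a large constant and $c_0$ a small one.

**Lemma 4.** *Let $b\ge b_0$, $L=n/b\to\infty$ and $a=c_0L^{-s}$. Consider random curves in $\mathcal F$ of the form*

$$f=f_0+a\sum_{j\in\mathcal J}\xi_j\chi(Lx-j),\qquad\mathcal J\subset\{0,\dots,L-1\},\quad|\mathcal J|\ge L/2.$$

*Here the $\xi_j$ are independent uniform signs, and $f_0$ is independent of them and satisfies $\omega_I(f_0)=o(a)$ uniformly on blocks of size $b$. Suppose that flipping one sign changes the law of the data given $\xi$ by at most $v$ in total variation, where $v\to0$. If $\sigma=o(a\sqrt n)$ and $\sigma=o(a\sqrt b/v)$, then $D_n(\sigma)\to1$.*

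*Proof.* Put $L'=|\mathcal J|$. For guesses $\hat\xi_j\in\{-1,1\}$, let $S=\sum_j\xi_j\hat\xi_j$.

In the Gaussian model, guess $\xi_j$ by the sign of the inner product of the data with $(I-\Pi_b)\chi(L\,\cdot-j)$. This vector has squared norm between $cb$ and $b$, and $f_0$ contributes $o(ab)$ to the inner product. Given $f_0$ and $\xi$, the guesses are independent, and $E\xi_j\hat\xi_j\ge u:=c\min(1,a\sqrt b/\sigma)$. Our assumptions give $u\sqrt{L'}\to\infty$ and $v/u\to0$. By Chebyshev's inequality, $P(S\ge L'u/2)\to1$.

Now take any guesses based on the data (1). We use Stein's exchangeable-pair device. Let $G(x)$ be $x/\sqrt{L'}$ truncated to $[-1,1]$. Flipping $\xi_j$ changes the joint law of $(\xi,\hat\xi)$ by at most $v$. Hence

$$2E[\xi_j\hat\xi_jG(S)]\le E\big[\xi_j\hat\xi_j\{G(S)-G(S-2\xi_j\hat\xi_j)\}\big]+2v\le\frac2{\sqrt{L'}}+2v.$$

Sum over $j$ and use $SG(S)\ge|S|-\sqrt{L'}$. This gives $E|S|\le2\sqrt{L'}+L'v=o(L'u)$, so $P(S\ge L'u/2)\to0$, uniformly over the guessing rules. Applying the Gaussian rule to the output of a conversion proves the lemma. ∎

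When $f_0=0$ and $c_0$ is small, these curves belong to each of the Hölder and Besov balls considered.

**Proof of Theorem 1.**

Append independent standard exponential spacings to $y_i$. This gives a unit-rate Poisson process on $[f(x_i),\infty)$. Colouring its points at random splits it into independent Poisson processes, with any prescribed rates summing to one.

Use two colours, each of rate $1/2$. The first points of one colour form a regression sample with exponential errors. Apply Lemma 1 to it on blocks of size $b_*\asymp n(\log n/n)^{1/(s+1)}$. With probability at least $1-1/n$, we get a pilot $g\in V_{b_*}$ such that

$$\max_i|d_i|\le\delta:=C(\log n/n)^{s/(s+1)}.\tag{7}$$

Condition on such a pilot. The numbers of points of the other colour below $g_i+\delta$ are independent Poisson variables with means $(\delta-d_i)/2$.

Take $m\asymp\rho_n^{-2}$ and $2^\ell\asymp\log^4n$, so that $\sqrt n(m/n)^s\asymp\rho_n$. Since $(2s-1)/(2s+1)<s/(s+1)$, the quantity $\delta2^\ell m$ is polynomially small and $2^\ell m\le b_*$. Lemma 3 gives $B_l\le C\rho_n2^{-l/4}$. The upper bound follows from Lemma 2 and (A).

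For the lower bound, use Lemma 4 with $f_0=0$ and $b=\max(b_0,m)$. A shift by $h$ changes the exponential law by at most $|h|$ in total variation, so we may take $v=2ab\asymp L^{-1/2}$. Both $a\sqrt n$ and $a\sqrt b/v$ are of order $\rho_n$. ∎

For Theorem 2 we need a conversion that loses no constant factor.

**Lemma 5.** *Let $Q_t$, $|t|\le\delta$, be probability densities that are smooth in $t$ as elements of $L^1$, and write $\partial=\partial/\partial t$. Suppose $2\lambda\delta\le1$, $\|\partial^jQ_t\|_1\le C\lambda^j$ for $j\le K+1$, and*

$$Q^{(j)}:=(1-\partial/\lambda)^jQ_t\big|_{t=\delta}\ge0\qquad(j\le K).$$

*Let $N$ be Poisson with mean $\lambda(\delta-t)$. A draw from $Q^{(\min(N,K))}$ has law within $C(\lambda\delta)^{K+1}$ of $Q_t$ in total variation.*

*Proof.* Each $Q^{(j)}$ integrates to one. It is also the $j$th derivative at zero of $\mu\mapsto e^\mu Q_{\delta-\mu/\lambda}$. Apply Taylor's formula at $\mu=\lambda(\delta-t)$, multiply by $e^{-\mu}$, and use $P(N>K)\le\mu^{K+1}$. ∎

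**Proof of Theorem 2.**

*Upper bound.* Choose $\eta\in(0,1)$ with $\gamma(1-\eta)^4>1-2s$. Colour the Poisson processes as before. One colour, of rate $\eta/2$, gives a piecewise constant pilot satisfying (7), on which we condition. A second colour has rate $\lambda=1-\eta$. There are $K$ reserve colours, each of rate $\eta/(2K)$. Put $T=(1-\eta)\lambda\sigma$, and for an output value $z$ write $x=(z-\delta)/\sigma$.

First apply Lemma 5 at each site, using the second colour. Take for $Q_t$ the $N(t,\sigma^2)$ law censored above at $x=T$. The bounds on the derivatives are clear. To check positivity, note that at $t=\delta$,

$$\frac{(1-\partial/\lambda)^j\phi_\sigma(z-t)}{\phi_\sigma(z-t)}=E\Big(w-\frac{\sqrt{-1}\,G}{\lambda\sigma}\Big)^j,\qquad w=1-\frac x{\lambda\sigma},\quad G\sim N(0,1).$$

For $x\le T$ we have $w\ge\eta$, so this equals $w^j(1+O(\sigma^{-2}))>0$. At the censoring atom we must average over a standard normal $x$ conditioned on $x>T$. All moments of $x-T$ are then bounded, so the average is $\eta^j+o(1)>0$. We thus obtain censored $N(d_i,\sigma^2)$ variables, with total error $o(1)$.

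Next we fill in the censored values. Let $\tilde Q_t$ be $N(t,\sigma^2)$ conditioned on $T\le x\le\log n$. This is an exponential family in $t$ whose statistic $x/\sigma$ is bounded by $\log n$. Hence $|\partial^j\tilde Q_t|\le C(\log n)^j\tilde Q_t$.

On a block of size $b\asymp\log^3n$, let $\bar d$ be the mean of $d$. Summing the counts of a reserve colour over the block gives a Poisson variable with mean $\Lambda(\delta-\bar d)$, where $\Lambda=\eta b/(2K)\gg\log n$. Lemma 5 applies with $\Lambda$ in place of $\lambda$. So each block has $K$ independent draws from $\tilde Q_{\bar d}$, again with total error $o(1)$. Use them to replace its censored values. A site is censored with probability at most $e^{-T^2/2}$, which is polynomially small. With probability tending to one, therefore, no block needs more than $K$ draws.

Up to an error $o(1)$, the outputs are now independent. Each differs from its target only in having the tail shape $\tilde Q_{\bar d}$ in place of $\tilde Q_{d_i}$; the Gaussian mass beyond $x=\log n$ is negligible. The pilot is constant on the block, so $|d_i-\bar d|\le M(b/n)^s$. The sum of the squared Hellinger distances is at most

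$$Cn\,e^{-T^2/2}(b/n)^{2s}\log^2n=n^{1-2s-\gamma(1-\eta)^4+o(1)}\to0.$$

Adding $g$ completes the conversion.

*Lower bound.* Let $a=Mn^{-s}$ and $f(x_i)=a\xi_i$, with independent fair $\xi_i\in\{0,1\}$ and linear interpolation. These curves lie in $\mathcal H^s(M)$. In both models the $\xi_i$ are independent given the data.

With exponential errors, the posterior log-odds of $\xi_i=1$ never exceed $a$. With Gaussian data $z$ they equal $a(z_i-a/2)/\sigma^2$, which is at least $a(1+\sigma^{-2})$ when $z_i\ge\sigma^2+2$. Let $\pi_0<\pi_1$ be the probabilities with log-odds $a$ and $a(1+\sigma^{-2})$.

Choose $\gamma<\gamma'<1-2s$ and $L=\lceil n^{1-\gamma'}\rceil$. The task is to select $L$ indices on which the sum of the $\xi_i$ exceeds $L(\pi_0+\pi_1)/2$. Since $P(z_i\ge\sigma^2+2)=n^{-\gamma+o(1)}$, the Gaussian model supplies $L$ indices of posterior probability at least $\pi_1$, with probability tending to one. Moreover $L(\pi_1-\pi_0)^2\asymp La^2/\sigma^4\to\infty$. By Chebyshev's inequality given the data, the Gaussian rule succeeds with probability tending to one, while the best rule for exponential errors succeeds with probability tending to zero. ∎

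**Proof of Corollaries 1 and 2.**

In the Gaussian model, all $n$ noise coefficients are at most $\sigma_n\sqrt{2\log n}$ in modulus with probability tending to one. The same therefore holds for $\mathcal W(\tilde y-f)$, and (3) holds on this event.

In Corollary 2, Theorem 1 forces $\liminf\sigma_n/\rho_n>0$. Apply the Gaussian minimax lower bound in probability (Tsybakov, 2009, Section 2.6) at noise level $c\rho_n$. It uses a number of bumps of order $(n/\rho_n^2)^{1/(2s+1)}=o(n)$ and gives the rate $(\rho_n^2/n)^{2s/(2s+1)}=n^{-8s^2/(2s+1)^2}$. The bound persists at larger noise levels, and it transfers to the converted data because their error tends to zero. ∎

We turn to log-concave errors. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\beta$ is convex. It is also even, vanishes only at zero, and increases continuously to $+\infty$. Thus $r$ is well defined, and

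$$r(m)/t\le r(tm)\le3r(m)/\sqrt t\qquad(m,t\ge1).\tag{8}$$

The first inequality is convexity. For the second, a shift by $r(m)$ has squared Hellinger distance between $1/m$ and $2/m$. The triangle inequality then gives $\lceil r(m)/r(tm)\rceil\ge\sqrt{t/2}$.

The next lemma uses the score of a smoothed density, as do Gupta, Lee, Price and Valiant (2022) for location estimation.

**Lemma 6.** *Let $p$ be log-concave, $R=r(\nu)$ and $w\in[-1,1]^\nu$. There is a randomized statistic $U$ of $(Rx_i+\epsilon_i)_{i\le\nu}$, with $|U|\le12$, whose mean $F(x)$, $x\in\mathbb R^\nu$, satisfies*

$$F(0)=0,\qquad F'(0)x=\frac1\nu\sum_iw_ix_i.$$

*For each $j$, its $j$th derivative is bounded, with respect to the sup norm on $\mathbb R^\nu$, by a constant $C_j$ independent of $\nu$ and $x$.*

*Proof.* Let $q^2$ be the density of $\epsilon_1/R$. Let $\varphi(u)\propto\exp\{-1/(1-u^2)\}$ be a density on $(-1,1)$, and put $\tilde p=q^2*\varphi$ and $A=q*\varphi$. For $j\ge1$,

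$$\tilde p^{(j)}(z)=\int\varphi^{(j)}(u)\{q(z-u)^2-A(z)^2\}\,du.$$

The function $(\varphi^{(j)})^2/\varphi$ is bounded, and $A^2\le\tilde p$. Factoring the difference of squares and using Cauchy–Schwarz gives

$$\int\frac{(\tilde p^{(j)})^2}{\tilde p}\le C_j\int_{-1}^1\|q(\cdot-u)-A\|_{L^2}^2\,du\le\frac{C_j'}\nu.\tag{9}$$

The last step holds because shifts of $q^2$ by at most $2$ have $H^2\le8/\nu$.

Let $S=-\sum_i\tilde p'(z_i)/\tilde p(z_i)$, and let $A_0=E|S|$ under $\tilde p^{\otimes\nu}$. Smoothing moves each coordinate by at most one. The monotone test for a unit shift of $q^2$ therefore shows that $\tilde p^{\otimes\nu}$ and its shift by $3\cdot\mathbf 1$ are at total variation distance at least $1-e^{-1}$. This distance is at most $3A_0/2$, so $A_0\ge1/3$.

Suppose first that $w\ge0$. With probability $w_i$, let $z_i$ be the $i$th observation divided by $R$, plus an independent draw from $\varphi$. Otherwise draw $z_i$ afresh from $\tilde p$. Put $U=(\operatorname{sgn}S-E_0\operatorname{sgn}S)/A_0$, where $E_0$ refers to $x=0$. Then $|U|\le6$ and $F(0)=0$. By symmetry, $\partial_iF(0)=w_i/\nu$.

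The density of $z_i$ is $p_i=w_i\tilde p(\cdot-x_i)+(1-w_i)\tilde p$, and (9) gives $\int(\partial_{x_i}^jp_i)^2/p_i\le C_j/\nu$. Differentiate $\prod_ip_i$ a total of $j$ times in a direction of sup norm one. Group the terms by the set $\mathcal A$ of differentiated coordinates. Different groups are orthogonal in $L^2(1/\prod_ip_i)$, and each has squared norm at most $C_j\nu^{-|\mathcal A|}$. Summing over $|\mathcal A|\le j$ bounds this norm, and hence the $L^1$ norm, by a constant. Polarization gives the bound for mixed derivatives.

For general $w$, subtract the statistics built for its positive and negative parts. ∎

**Proof of Theorem 3.**

Take $m\asymp m_n$ and $L=n/m$. By (8), $c/m\le r(m)\le C/\sqrt m$. Together with $r(m)\asymp L^{1/2-s}$, this shows that $1/m$ and $1/L$ are polynomially small.

*Part (a).* By Prékopa's theorem, the overlap

$$\mathcal O(u)=\int\min\{p^{\otimes m}(z),\,p^{\otimes m}(z-u)\}\,dz$$

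is log-concave in $u$, and $\mathcal O(0)=1$. The overlap is at least half the squared Hellinger affinity, so $\mathcal O(u)\ge e^{-3}$ when $\|u\|_\infty\le r(m)$. Log-concavity along rays now gives $1-\mathcal O(u)\le3\|u\|_\infty/r(m)$ for all $u$.

Apply Lemma 4 with $f_0=0$, $b=m$ and $v=6a/r(m)\asymp L^{-1/2}$. Both $a\sqrt n$ and $a\sqrt b/v$ are of order $\rho_n$.

*Parts (b) and (c).* In (b) take $\ell=0$. In (c) put $\zeta=(1/\alpha-1/2)/2$ and take $2^{\zeta\ell}\asymp\log n$.

*Step 1: the pilot.* Apply Lemma 1 on blocks of size $b_*\asymp mL^\eta$, with a small $\eta>0$. By (2) and (8), with probability at least $1-1/n$ the error of the pilot is at most

$$\delta=Cr(m)\big\{L^{-\eta/2}\sqrt{\log n}+L^{1/\mathsf p-1/2+\eta(s-1/\mathsf p)}\big\}.$$

Since $\mathsf p>2$, we can choose $\eta$ so that $\delta/r(2^\ell m)$ is polynomially small. Condition on such a pilot.

*Step 2: dividing the data.* Reserve for level $l$ a collection of $2kK^2$ residue classes modulo a power of two $q_l\asymp(l+1)^2$. We can make the total density of all these classes at most $1/2$. They can then be chosen disjoint and within the even indices. Each pair $(\psi,j)$ receives $K$ classes within the block $I$ of $\psi$. Write $b=2^lm$, $\nu=b/q_l$, $R=r(\nu)$ and $x=d/R$.

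*Step 3: the linear term.* Cut $I$ into blocks of size $q'\asymp q_l$, each containing at least $k$ points of the first assigned class. On each, interpolate $d$ by a polynomial at $k$ such points, and call the resulting vector $\tilde d$. Then

$$\langle\psi,\tilde d-d\rangle^2\le Cq'\sum_{I'\subset I,\ |I'|=q'}\omega_{I'}^2.\tag{10}$$

Moreover $\langle\psi,\tilde d\rangle/(R\sqrt b)=\nu^{-1}\sum_iw_ix_i$, where the sum is over that class and $|w_i|\le C$. Lemma 6 gives a bounded statistic whose mean has exactly this linear term.

*Step 4: cancelling the nonlinear terms.* Write $x=x'+x''$ on $I$, where $x'$ is a polynomial and $\|x''\|_\infty=\omega_I/R\le\delta/R$. Let $\vartheta\in\mathbb R^k$ be the coefficients of $x'$ after rescaling $I$ to $[0,1]$. Then $|\vartheta|\le C\delta/R$.

On each assigned class, least squares expresses every coefficient of a polynomial as an average of its values with bounded weights. Lemma 6 thus gives, for every class and coordinate $i$, a bounded statistic whose mean on polynomials is $\vartheta_i+O(|\vartheta|^2)$.

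Expand the mean of the statistic from Step 3, restricted to polynomials, in powers of $\vartheta$. For degrees $2,\dots,K$ in turn, cancel each monomial by subtracting the corresponding multiple of a product of these coefficient statistics. Take the factors of each product from different classes, so that their means multiply. Each subtraction leaves the lower degrees unchanged, and does not alter the linear term in any direction $x$.

The final statistic, and the derivatives of its mean $\tilde F$ through order $K+1$, are bounded by constants depending only on $k$ and $K$. Taylor's formula gives

$$\tilde F(x)=\frac{\langle\psi,\tilde d\rangle}{R\sqrt b}+O\Big(\Big(\frac\delta R\Big)^{K+1}+\frac\delta R\cdot\frac{\omega_I}R\Big).$$

Dividing by a constant yields variables $X_{\psi,j}\in[-1,1]$ with $B_l=C\sqrt b\,r(b/q_l)$. They are independent because they use disjoint observations.

*Step 5: the error.* We have $|t_\psi|\le\delta/R$. By (2) and (10), level $l$ contributes to the last term of (6) at most

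$$Cn\Big(\frac\delta R\Big)^{2K+2}+\frac{C\rho_n^2}{bR^2}\Big\{2^{2ls}\Big(\frac\delta R\Big)^2+\Big(\frac{q'}m\Big)^{2s}\Big\}.$$

By (8), $\rho_n^2/(bR^2)\le C2^l$. Both $2^l$ and $q'$ are bounded by powers of $\log n$. So these contributions sum to $o(1)$.

In (b), $B_0\le C\rho_n$ by (8). Lemma 2, (2) and (B) complete the proof. In (c), $r(m)\asymp m^{-1/\alpha}$. This gives (5), and also $B_l\le C\rho_n2^{-2\zeta l}q_l^{1/\alpha}\le C\rho_n2^{-\zeta l}$. Now apply (A). ∎

**Proof of Theorem 4.**

Put $L_*=n^{1/(\alpha s+1)}$. Let $m$ be the largest power of two not exceeding $\max\{1,\,nL_*^{-(2s+2)/(2s+1)}\}$. Then $mL_*/n$ is polynomially small, and

$$n^{-\kappa}\asymp n^{-\kappa_0}/\sqrt m\le C\sqrt n(m/n)^s.\tag{11}$$

The two sides of the inequality have the same order unless $m=1$.

*Upper bound.* Suppose first that a pilot with $|d_i|\le\delta\le1$ is given. We convert each residual $d_i+\epsilon_i$ into an exact Poisson count. Put $\lambda=c\delta^{\alpha-1}$ with $c$ small. For $j\ge1$ let

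$$F_j(x)=e^{-\mu}\mu^j/j!,\qquad\mu=\lambda(\delta-x)_+.$$

On $[-\delta,\infty)$ we have $\mu\le1$. There $F_j-F_j'\ge0$ and $\sum_{j\ge1}(F_j-F_j')\le3\lambda1_{x\le\delta}$.

Let $\epsilon'$ be an independent gamma variable of shape $1-\alpha$. Given the residual $z$, output $j\ge1$ with probability $E(F_j-F_j')(z+\epsilon')$, and otherwise output $0$. These probabilities sum to at most $3\lambda P(\epsilon'\le2\delta)\le1$. Since $\epsilon_i+\epsilon'$ is standard exponential, the output equals $j$ with probability

$$\int_0^\infty(F_j-F_j')(d_i+x)e^{-x}\,dx=F_j(d_i).$$

It is therefore Poisson with mean $\lambda(\delta-d_i)$.

When $m=1$ we cannot set half the observations aside for the pilot, so we work from left to right. Use blocks of size $b_*\asymp n(\log n/n)^{1/(\alpha s+1)}$ and put $\delta=C(b_*/n)^s$. On each block after the first, use as pilot the polynomial that Lemma 1 gives for the preceding block. The curve is within $C(b_*/n)^s$ of one polynomial on the union of the two blocks, so extrapolation increases the error by only a constant factor. For the analysis, replace a pilot whose error exceeds $\delta$ by a deterministic one that is accurate. This changes the output with probability at most $1/n$.

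Let $\sigma=n^{-\kappa}\log^{s+1}n$. On the first block, output its own pilot plus $N(0,\sigma^2I)$ noise. The squared Hellinger error is at most $b_*\delta^2/\sigma^2\le(mL_*/n)\log^Cn\to0$.

On every other block, apply Lemmas 3 and 2 with $\ell=0$. Here $\lambda\delta m$ is polynomially small and

$$B_0=C\delta^{1-\alpha}/\sqrt m\le Cn^{-\kappa}\log^sn,$$

so (B) applies. Conditionally on everything in the earlier blocks, the squared Hellinger error on a block $I$ is at most $C\|(f-\Pi_mf)1_I\|^2/\sigma^2+O(n^{-2})$. By convexity, the same bound holds conditionally on the earlier outputs alone. These bounds are deterministic, so the corresponding lower bounds on the affinities multiply. The total squared error is at most $C\|f-\Pi_mf\|^2/\sigma^2+o(1)$. The first term vanishes if $m=1$, and otherwise tends to zero by (2) and (11).

*Lower bound.* We use Lemma 4 with $b=\max(b_0,m)$. The curve $f_0$ will hide the singularity of the error density $p$.

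Divide $[0,1]$ into $L_0\asymp(n\log n)^{1/(\alpha s+1)}$ dyadic cells and now put $\delta=L_0^{-s}$. Then $(n/L_0)\delta^\alpha\asymp1/\log n$ and $L_0=o(L)$. On each cell, in its local coordinate $t\in[0,1]$, let

$$f_0=c_0\delta\,\chi(t)\sum_{j=0}^n\eta_j(t/4)^j.$$

The $\eta_j$ are independent, within and across cells, with a fixed continuously differentiable density supported in $[-1,1]$. Let $\mathcal J$ index the blocks in the middle halves of the cells. For small $c_0$, all the curves lie in $\mathcal H^s(M)$ and satisfy $|f|\le\delta$. Also $\omega_I(f_0)\le C\delta(L_0/L)^k=o(a)$, because $k>s$.

Fix all signs except the one on a block $I$, and let that sign vary continuously as $u\in[-1,1]$. Only the cell containing $I$ is affected. Partition its sample space according to the set $Z=\{i:y_i\le2\delta\}$.

For a given $Z$, let $Q$ be the Lagrange polynomial in $t$ that agrees on $Z$ with the bump of height $a$ supported on $I$. Then $\chi Q$ also agrees with this bump on $Z$. Write $Q=c_0\delta\sum_j\upsilon_j(t/4)^j$. The sum of the absolute coefficients of a polynomial in the variable $t/4$ is submultiplicative, so

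$$\max_{[0,1]}|Q|\le c_0\delta\sum_j|\upsilon_j|\le aW(Z),\qquad W(Z)=\sum_{i\in Z\cap I}\ \prod_{i'\in Z\setminus\{i\}}\frac5{|t_i-t_{i'}|}.$$

The marginal density of the data in the cell is an integral over $\eta$. On the part of the sample space indexed by $Z$, substitute $\eta-u\upsilon$ for $\eta$. The factors with $i\in Z$ then no longer depend on $u$. On the support of the prior, the remaining factors have arguments larger than $\delta$, so the integrand is continuously differentiable in $u$.

Differentiate, undo the substitution, and integrate absolute values over the data and $\eta$. The factors contribute as follows.

- Each factor with $i\in Z$ contributes at most $\varpi=P(\epsilon_1\le3\delta)\le C\delta^\alpha$.
- Each other factor contributes at most $1$, or $\int_\delta^\infty|p'|\le C\delta^{\alpha-1}$ times the speed of its argument if it is differentiated. These speeds sum to at most $ab+aW(Z)n/L_0$.
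- Differentiating the prior contributes at most $C\sum_j|\upsilon_j|\le CaW(Z)/\delta$.

Hence the total variation distance between $u=-1$ and $u=1$ is at most

$$C\sum_Z\varpi^{|Z|}\Big\{\frac{aW(Z)}\delta+\Big(ab+aW(Z)\frac n{L_0}\Big)\delta^{\alpha-1}\Big\}.$$

Now $\sum_Z\varpi^{|Z|}=(1+\varpi)^{n/L_0}\le C$, and

$$\sum_Z\varpi^{|Z|}W(Z)=\sum_{i\in I}\varpi\prod_{i'\ne i}\Big(1+\frac{5\varpi}{|t_i-t_{i'}|}\Big)\le b\varpi\exp\Big(C\varpi\frac n{L_0}\log n\Big)\le Cb\delta^\alpha.$$

We may therefore take $v=Cab\delta^{\alpha-1}$, which tends to zero. By (11),

$$a\sqrt n\ge cn^{-\kappa},\qquad a\sqrt b/v\asymp\delta^{1-\alpha}/\sqrt b\ge cn^{-\kappa}/\log^sn.$$

Lemma 4 completes the proof. ∎
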